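\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\setto}{\rightrightarrows}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
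\DeclareMathOperator{\Id}{Id}
\newcommand{\cdom}{\overline{\dom}\,}

\title{\bfseries A short convergence proof for primal-dual forward-reflected splitting with linesearch in distributed min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atenas, Dao, Tam and Torregrosa-Bel\'en recently introduced a distributed linesearch method for convex-concave min-max problems with locally Lipschitz gradients. They proved that it converges, with an $\mathcal{O}(1/N)$ ergodic rate. We give a short, self-contained proof of their theorem. When each primal iterate is paired with the \emph{next} dual iterate, the two updates share one stepsize and the two reflection terms merge into one. A sum of two squared Euclidean distances is then a Lyapunov function, and its decrease follows from a single identity. This one estimate gives the termination of the linesearch, a lower bound on the stepsizes, the convergence of the iterates and the ergodic rate.
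\end{abstract}

\paragraph{Keywords} min-max problems, distributed optimisation, primal-dual splitting, forward-reflected-backward method, backtracking
\paragraph{MSC2020} 90C47, 90C25, 47H05, 65K05, 68W15

\section{Introduction}

This note simplifies the analysis of a distributed first-order method for the following \emph{min-max problem}.

\begin{problem}\label{p:minmax}
For $i=1,\ldots,n$, let $f_i:\R^p\to(-\infty,+\infty]$ and $g_i:\R^q\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. Let $\phi_i:\R^p\times\R^q\to\R$ be differentiable and convex-concave on $\dom f_i\times\dom g_i$, with a gradient that is locally Lipschitz on $\cdom f_i\times\cdom g_i$. Find a saddle point of
\[
\Psi(x,y):=\sum_{i=1}^n\bigl(f_i(x)+\phi_i(x,y)-g_i(y)\bigr),
\]
that is, a pair $(x^*,y^*)$ at which $\Psi$ is finite and such that $\Psi(x^*,y)\leq\Psi(x^*,y^*)\leq\Psi(x,y^*)$ for all $x$ and $y$.
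\end{problem}

Here $f_i$, $g_i$ and $\phi_i$ are known only to agent $i$ of a network. For globally Lipschitz gradients, Malitsky and Tam~\cite{MT23} gave a decentralised method with constant stepsize. They analysed it as the forward-reflected-backward method~\cite{MT20} in a metric that depends on that stepsize. Atenas, Dao, Tam and Torregrosa-Bel\'en~\cite{ADTT} removed the global assumption with their \emph{distributed proximal-reflected-gradient method with linesearch} (DPRGL). Their main result~\cite[Theorem~6.4]{ADTT} says that all agents converge to a common saddle point, and that the ergodic gap is $\mathcal{O}(1/N)$. The method is an instance of their \emph{primal-dual forward-reflected algorithm with linesearch} (PDFRL), which addresses the following inclusion.

\begin{problem}\label{p:incl}
Let $\cH$ and $\cG$ be finite-dimensional real Hilbert spaces, let $A:\cH\setto\cH$ and $C:\cG\setto\cG$ be maximally monotone, and let $K:\cH\to\cG$ be linear. Let $B:\cH\to\cH$ be locally Lipschitz on $\cdom A$ and such that $A+B$ is monotone. Find $z\in\cH$ with
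\[
0\in(A+B)(z)+K^*C(Kz).
\]
\end{problem}

In~\cite{ADTT}, $B$ is monotone on $\dom A$, which makes $A+B$ monotone. The analysis there, which is the only one known to us, uses a Lyapunov function with two indefinite cross terms, one for $K$ and one for $B$. Both must be estimated to show that the function is nonnegative, and again to show that it decreases. The linesearch takes two further arguments: one for termination, based on the limit of the resolvent as the stepsize vanishes, and one for a uniform lower bound. The later work~\cite{ABGR} allows merely continuous operators, but concerns a different algorithm and a different linesearch test.

Our proof starts from a shift of index. Instead of the pairs $(z^k,u^k)$ of primal and dual iterates, we follow the \emph{staggered} pairs $w^k:=(z^k,u^{k+1})$. With $T$ the usual primal-dual operator, $e^k$ the sum of the two reflection terms and $\xi^k:=w^k-e^k$, the algorithm satisfies
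\[
\xi^k-\xi^{k+1}\in\tau_kT(w^{k+1}),\qquad 4\|e^{k+1}\|^2\leq\theta\|w^{k+1}-w^k\|^2,
\]
where $\theta<1$. These two relations alone imply that $\|\xi^k-w^*\|^2+\|\xi^k-w^k\|^2$ is nonincreasing for every zero $w^*$ of $T$. There is no cross term to estimate and no change of metric. Comparing the trial points with a solution then settles both questions about the linesearch at once. No result of~\cite{ADTT}, and no convergence theorem for another method, is used in the proofs.

The tools we apply after the shift are known. Measuring the distance from a corrected iterate such as $\xi^k$, through the identity~\eqref{eq:four} below, is how Morin, Banert and Giselsson~\cite[Lemma~3.1]{MBG} analyse nonlinear forward-backward splitting with momentum correction. This is the argument closest to ours. Indeed, the inclusion above has the form of their iteration, although their theorem requires globally Lipschitz kernels and has no linesearch. Jiang and Mokhtari~\cite{JM} similarly view optimistic methods as proximal point steps corrected by the previous prediction error. Energies made of two squares go back to Popov~\cite{Popov}, and for $K=0$ the primal part of ours belongs to the family in~\cite[Proposition~4.3]{MR}. Primal-dual extrapolation is treated as a gradient momentum term in~\cite{HA}, and is absorbed into a shifted variable, for fixed stepsizes, in~\cite{PT}. Our contribution is to observe that staggering puts PDFRL in this form, despite its variable stepsizes and purely primal test, and to derive the whole theorem from that observation.

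Section~\ref{s:notation} lists the textbook facts we need, and Section~\ref{s:reform} casts Problem~\ref{p:minmax} as an instance of Problem~\ref{p:incl}. Section~\ref{s:pdfrl} contains the analysis of PDFRL. The main theorem is deduced in Section~\ref{s:dist}, and Section~\ref{s:conclusion} comments on the range of stepsizes.

\section{Notation and standard facts}\label{s:notation}

Product spaces carry the norm $\|(z,u)\|^2=\|z\|^2+\|u\|^2$, matrix spaces carry the Frobenius norm, and $\cdom$ denotes the closure of a domain. For any vectors $a,b,c,d$,
\begin{align}
2\langle a-b,d-c\rangle&=\|a-c\|^2-\|b-c\|^2-\|a-d\|^2+\|b-d\|^2,\label{eq:four}\\
\tfrac12\|b-c\|^2&\leq\|a-b\|^2+\|a-c\|^2.\label{eq:tri}
\end{align}

We refer to~\cite{BC} for monotone operators and convex analysis. If $A$ is maximally monotone, then so is $A^{-1}$, and the graph of $A$ is closed. For $\tau>0$, the resolvent $J_{\tau A}:=(\Id+\tau A)^{-1}$ is an everywhere defined nonexpansive map into $\dom A$. If $h$ is proper, lower semicontinuous and convex, then $\partial h$ is maximally monotone, $J_{\tau\partial h}=\prox_{\tau h}$ and $\cdom\partial h=\cdom h$. If moreover $\psi$ is differentiable and $x$ minimises $h+\psi$, then $-\nabla\psi(x)\in\partial h(x)$. Subdifferentials and proximity operators of separable sums act componentwise. We write $\iota_{\{0\}}$ for the indicator function of the origin; the inverse of $\partial\iota_{\{0\}}$ is the zero operator. Finally, in finite dimensions, a map that is locally Lipschitz on a closed set is Lipschitz on each bounded subset of it.

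The \emph{primal-dual operator} of Problem~\ref{p:incl} is defined on $\cH\times\cG$ by
\begin{equation}\label{eq:T}
T(z,u):=\bigl(A(z)+F(z,u)\bigr)\times\bigl(C^{-1}(u)-Kz\bigr),\qquad F(z,u):=B(z)+K^*u.
\end{equation}
A point $z$ solves Problem~\ref{p:incl} exactly when $0\in T(z,u)$ for some $u$. The operator $T$ is monotone, being the sum of $(A+B)\times C^{-1}$ and a skew linear map. Its graph is closed, because $A$ and $C^{-1}$ have closed graphs and $B$ is continuous on $\cdom A$.

\section{The min-max problem as a monotone inclusion}\label{s:reform}

We use the product space formulation of~\cite{MT23,ADTT}. Agent $i$ holds a copy $(x_i,y_i)$ of the variables, and these copies are the rows of $\bz=(\bx,\by)\in\cH:=\R^{n\times p}\times\R^{n\times q}$. Put
\[
f(\bx):=\sum_{i=1}^nf_i(x_i),\qquad g(\by):=\sum_{i=1}^ng_i(y_i),\qquad \phi(\bx,\by):=\sum_{i=1}^n\phi_i(x_i,y_i),
\]
and $\Phi(\bx,\by):=f(\bx)+\phi(\bx,\by)-g(\by)$. Let $K_1,K_2\in\R^{n\times n}$ have as kernel the line of constant vectors. Take $\cG:=\cH$ and
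\begin{equation}\label{eq:ops}
A:=\partial f\times\partial g,\qquad B:=(\nabla_{\bx}\phi,-\nabla_{\by}\phi),\qquad K\bz:=(K_1\bx,K_2\by),\qquad C:=\partial\iota_{\{0\}}.
\end{equation}
Thus $C^{-1}=0$, and $K\bz=0$ means that all agents agree. The constraint qualification in~\cite{ADTT} consists of the sum rules
\begin{equation}\label{eq:sum}
\begin{aligned}
\partial(f+\iota_{\{0\}}\circ K_1)&=\partial f+K_1^*\circ\partial\iota_{\{0\}}\circ K_1,\\
\partial(g+\iota_{\{0\}}\circ K_2)&=\partial g+K_2^*\circ\partial\iota_{\{0\}}\circ K_2.
\end{aligned}
\end{equation}

For $\bz,\bz'\in Z:=\dom f\times\dom g$, define the \emph{gap}
\[
\Delta(\bz,\bz'):=\Phi(\bx,\by')-\Phi(\bx',\by).
\]
It is convex in $\bz$, and $\Delta(\bz',\bz)=-\Delta(\bz,\bz')$. Adding the subgradient inequalities for the convex functions $\Phi(\cdot,\by)$ and $-\Phi(\bx,\cdot)$ gives
\begin{equation}\label{eq:subgrad}
\Delta(\bz,\bz')\leq\langle\bs,\bz-\bz'\rangle\qquad\text{whenever }\bs\in(A+B)(\bz)\text{ and }\bz'\in Z.
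\end{equation}
Exchanging the two points and adding shows that $A+B$ is monotone. Hence~\eqref{eq:ops} is an instance of Problem~\ref{p:incl}.

\begin{proposition}\label{prop:reform}
Let $T$ be given by~\eqref{eq:T} and~\eqref{eq:ops}.
\begin{enumerate}[label=(\roman*)]
\item\label{it:exist} If Problem~\ref{p:minmax} has a solution and~\eqref{eq:sum} holds, then $T$ has a zero.
\item\label{it:saddle} If $0\in T(\bz^*,\bu^*)$, then all rows of $\bz^*$ equal one solution $(x^*,y^*)$ of Problem~\ref{p:minmax}, and
\begin{equation}\label{eq:lower}
\Delta(\bz,\bz^*)\geq-\langle\bu^*,K\bz\rangle\qquad\text{for all }\bz\in Z.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{it:exist} Let $\bz^*$ consist of $n$ copies of a saddle point, so that $K\bz^*=0$. Then $\bx^*$ minimises $f+\iota_{\{0\}}\circ K_1+\phi(\cdot,\by^*)$, and~\eqref{eq:sum} gives $-\nabla_{\bx}\phi(\bz^*)\in\partial f(\bx^*)+\range K_1^*$. In the same way, $\nabla_{\by}\phi(\bz^*)\in\partial g(\by^*)+\range K_2^*$. Thus $0\in T(\bz^*,\bu^*)$ for some $\bu^*$.

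\ref{it:saddle} We have $K\bz^*=0$ and $-K^*\bu^*\in(A+B)(\bz^*)$. By~\eqref{eq:subgrad}, $\Delta(\bz^*,\bz)\leq\langle\bu^*,K\bz\rangle$, which is~\eqref{eq:lower}. When all rows of $\bz\in Z$ equal $(x,y)$, this reads $\Psi(x^*,y)\leq\Psi(x,y^*)$. Taking $x=x^*$ or $y=y^*$ gives the two saddle point inequalities on the domains, and outside the domains they are trivial.
\end{proof}

\section{Primal-dual forward-reflected splitting in staggered variables}\label{s:pdfrl}

Algorithm~\ref{alg:pdfrl} is the method PDFRL of~\cite{ADTT}. Given $\beta\in(0,1)$, we call a stepsize $\tau>0$ \emph{admissible} if
\begin{equation}\label{eq:cap}
2\tau\|K\|\leq1-\beta.
\end{equation}
This covers the stepsizes of~\cite{ADTT}, which satisfy $2\tau\|K\|<\delta(1-\beta)$ for some $\delta\in(0,1)$.

\begin{algorithm}[ht]
\caption{PDFRL for Problem~\ref{p:incl}}\label{alg:pdfrl}
Fix $\beta\in(0,1)$, $z^{-1}=z^0\in\cdom A$, $u^0\in\cG$ and an admissible $\tau_{-1}$\;
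\For{$k=0,1,\ldots$}{
\textbf{Step 1.} Set $u^{k+1}:=J_{\tau_{k-1}C^{-1}}(u^k+\tau_{k-1}Kz^k)$.

\textbf{Step 2.} For $\tau>0$, define the trial point
\[
\begin{aligned}
z^{k+1}(\tau):=J_{\tau A}\bigl(z^k&-\tau K^*u^{k+1}-\tau_{k-1}K^*(u^{k+1}-u^k)\\
&-\tau B(z^k)-\tau_{k-1}(B(z^k)-B(z^{k-1}))\bigr).
\end{aligned}
\]
Set $z^{k+1}:=z^{k+1}(\tau_k)$, where $\tau=\tau_k$ is admissible and passes the test
\begin{equation}\label{eq:test}
2\tau\|B(z^{k+1}(\tau))-B(z^k)\|\leq\sqrt{\beta}\,\|z^{k+1}(\tau)-z^k\|.
\end{equation}
}
\end{algorithm}

By \emph{backtracking} we mean the following rule, with fixed $\alpha\in(0,1)$ and $\underline{\tau}>0$. At each iteration, start from any admissible $\tau\geq\underline{\tau}$ and multiply it by $\alpha$ until~\eqref{eq:test} holds.

\subsection{Convergence analysis}

With $F$ as in~\eqref{eq:T} and $w^{-1}:=(z^{-1},u^0)$, define for $k\geq0$
\[
w^k:=(z^k,u^{k+1}),\qquad e^k:=\bigl(\tau_{k-1}(F(w^k)-F(w^{k-1})),\,0\bigr),\qquad \xi^k:=w^k-e^k.
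\]
All three are determined before the search for $\tau_k$ begins. Writing $\xi^k_1$ for the first component of $\xi^k$, the passage from $w^k$ to $w^{k+1}$ is given by
\begin{equation}\label{eq:stag}
z^{k+1}(\tau)=J_{\tau A}\bigl(\xi_1^k-\tau F(w^k)\bigr),\qquad u^{k+2}=J_{\tau_kC^{-1}}\bigl(u^{k+1}+\tau_kKz^{k+1}\bigr).
\end{equation}
For $w\in\cH\times\cG$, our energy is
\[
\cE_k(w):=\|\xi^k-w\|^2+\|\xi^k-w^k\|^2.
\]
By~\eqref{eq:tri}, it satisfies $\|w^k-w\|^2\leq2\cE_k(w)$. We also set $\theta:=\beta+(1-\beta)^2=1-\beta(1-\beta)<1$.

\begin{lemma}\label{l:key}
Let $k\geq0$, and suppose that iteration $k$ of Algorithm~\ref{alg:pdfrl} has been completed. Then
\begin{equation}\label{eq:two}
\xi^k-\xi^{k+1}\in\tau_kT(w^{k+1}),\qquad 4\|e^{k+1}\|^2\leq\theta\|w^{k+1}-w^k\|^2,
\end{equation}
and, for every $w\in\cH\times\cG$,
\begin{equation}\label{eq:key}
2\langle\xi^k-\xi^{k+1},w^{k+1}-w\rangle+\tfrac{1-\theta}{2}\|w^{k+1}-w^k\|^2\leq\cE_k(w)-\cE_{k+1}(w).
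\end{equation}
If $0\in T(w)$, the inner product in~\eqref{eq:key} is nonnegative.
\end{lemma}

\begin{proof}
By the definition of the resolvent, \eqref{eq:stag} says that
\[
\xi_1^k-z^{k+1}-\tau_kF(w^k)\in\tau_kA(z^{k+1}),\qquad u^{k+1}-u^{k+2}\in\tau_k\bigl(C^{-1}(u^{k+2})-Kz^{k+1}\bigr).
\]
Adding $\tau_kF(w^{k+1})$ to both sides of the first relation gives the inclusion in~\eqref{eq:two}. The bound in~\eqref{eq:two} follows from~\eqref{eq:test}, \eqref{eq:cap} and the Cauchy--Schwarz inequality in $\R^2$:
\[
2\|e^{k+1}\|\leq\sqrt\beta\,\|z^{k+1}-z^k\|+(1-\beta)\|u^{k+2}-u^{k+1}\|\leq\sqrt\theta\,\|w^{k+1}-w^k\|.
\]
Next, identity~\eqref{eq:four} with $(a,b,c,d)=(\xi^k,\xi^{k+1},w,w^{k+1})$ reads
\[
2\langle\xi^k-\xi^{k+1},w^{k+1}-w\rangle=\cE_k(w)-\cE_{k+1}(w)+2\|e^{k+1}\|^2-\bigl(\|\xi^k-w^k\|^2+\|\xi^k-w^{k+1}\|^2\bigr).
\]
The bracket is at least $\frac12\|w^{k+1}-w^k\|^2$ by~\eqref{eq:tri}, while $2\|e^{k+1}\|^2\leq\frac\theta2\|w^{k+1}-w^k\|^2$. This proves~\eqref{eq:key}. The last claim follows from~\eqref{eq:two} and the monotonicity of $T$.
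\end{proof}

The energy also controls the rejected trial points, and with them the linesearch.

\begin{lemma}\label{l:search}
Suppose that $T$ has a zero. Then backtracking terminates at every iteration of Algorithm~\ref{alg:pdfrl}, and the resulting stepsizes satisfy $\inf_k\tau_k>0$.
\end{lemma}

\begin{proof}
Fix a zero $w^*=(z^*,u^*)$ and put $R:=\sqrt{2\cE_0(w^*)}$. Let $M$ bound $\|F(w)-F(w^*)\|$ over the compact set of $w\in\cdom A\times\cG$ with $\|w-w^*\|\leq R$. Let $L>0$ be a Lipschitz constant of $B$ on $U:=\{z\in\cdom A:\|z-z^*\|\leq R+M\}$. None of these depends on $k$.

Suppose that all iterations before the $k$th have been completed. Lemma~\ref{l:key} gives $\cE_k(w^*)\leq\cE_0(w^*)$, so $\xi^k$ and $w^k$ lie within distance $R$ of $w^*$. In particular, $z^k\in U$. Since $z^*=J_{\tau A}(z^*-\tau F(w^*))$ and $J_{\tau A}$ is nonexpansive, \eqref{eq:stag} gives, for $0<\tau\leq1$,
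\[
\|z^{k+1}(\tau)-z^*\|\leq\|\xi^k_1-z^*\|+\tau\|F(w^k)-F(w^*)\|\leq R+M.
\]
Hence $z^{k+1}(\tau)\in U$, and every $\tau\leq\varepsilon:=\min\{1,\sqrt\beta/(2L)\}$ passes~\eqref{eq:test}. So iteration $k$ is completed too. The accepted stepsize is either the first trial or $\alpha$ times a rejected one, whence $\tau_k\geq\min\{\underline\tau,\alpha\varepsilon\}$. The claim follows by induction on $k$.
\end{proof}

\begin{theorem}\label{t:conv}
Suppose that Problem~\ref{p:incl} has a solution. Then any sequence $(z^k,u^k)$ generated by Algorithm~\ref{alg:pdfrl} is bounded. If $\inf_k\tau_k>0$, as is the case under backtracking, it converges to a zero of $T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:key}, $(\cE_k(w^*))$ is nonincreasing for every zero $w^*$ of $T$, and $\sum_k\|w^{k+1}-w^k\|^2<\infty$. Thus $(w^k)$ is bounded, $e^k\to0$ by~\eqref{eq:two}, and therefore $\xi^k-\xi^{k+1}\to0$. Let $\bar w$ be a cluster point of $(w^k)$. If $\inf_k\tau_k>0$, then
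\[
T(w^{k+1})\ni\tau_k^{-1}(\xi^k-\xi^{k+1})\to0,
\]
and $0\in T(\bar w)$ because the graph of $T$ is closed. So $(\cE_k(\bar w))$ is nonincreasing. Since $e^k\to0$, it tends to $0$ along any subsequence on which $w^k\to\bar w$. Hence $\|w^k-\bar w\|^2\leq2\cE_k(\bar w)\to0$.
\end{proof}

\subsection{Ergodic rates}

We return to the operators~\eqref{eq:ops} and write the iterates in boldface. For $N\geq0$, let
\begin{equation}\label{eq:avg}
S_N:=\sum_{k=0}^N\tau_k,\qquad \widehat\bz^N=(\widehat\bx^N,\widehat\by^N):=\frac1{S_N}\sum_{k=0}^N\tau_k\bz^{k+1}\in Z.
\end{equation}
Since $C^{-1}=0$, the dual update is $\bu^{k+2}-\bu^{k+1}=\tau_kK\bz^{k+1}$. As is familiar for linear constraints (see, e.g.,~\cite{M17}), it telescopes:
\begin{equation}\label{eq:feas}
K\widehat\bz^N=\frac{\bu^{N+2}-\bu^1}{S_N}.
\end{equation}

\begin{theorem}\label{t:erg}
Apply Algorithm~\ref{alg:pdfrl} to the operators~\eqref{eq:ops}.
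\begin{enumerate}[label=(\roman*)]
\item\label{it:gap} For all $\tilde\bz\in Z\cap\ker K$, $\tilde\bu\in\cG$ and $N\geq0$,
\[
\Delta(\widehat\bz^N,\tilde\bz)+\langle\tilde\bu,K\widehat\bz^N\rangle\leq\frac{\cE_0(\tilde\bz,\tilde\bu)}{2S_N}.
\]
\item\label{it:rate} If $0\in T(\bz^*,\bu^*)$ and $\inf_k\tau_k>0$, then $\|K\widehat\bz^N\|=\mathcal{O}(1/N)$ and $|\Delta(\widehat\bz^N,\bz^*)|=\mathcal{O}(1/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:gap} Every $t\in T(\bz,\bu)$ has the form $(\bs+K^*\bu,-K\bz)$ with $\bs\in(A+B)(\bz)$. By $K\tilde\bz=0$ and~\eqref{eq:subgrad},
\[
\langle t,(\bz,\bu)-(\tilde\bz,\tilde\bu)\rangle=\langle\bs,\bz-\tilde\bz\rangle+\langle\tilde\bu,K\bz\rangle\geq\Delta(\bz,\tilde\bz)+\langle\tilde\bu,K\bz\rangle.
\]
Taking $t=\tau_k^{-1}(\xi^k-\xi^{k+1})\in T(w^{k+1})$ and using~\eqref{eq:key}, we get
\[
2\tau_k\bigl(\Delta(\bz^{k+1},\tilde\bz)+\langle\tilde\bu,K\bz^{k+1}\rangle\bigr)\leq\cE_k(\tilde\bz,\tilde\bu)-\cE_{k+1}(\tilde\bz,\tilde\bu).
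\]
Sum over $k=0,\ldots,N$, divide by $2S_N$ and use the convexity of $\Delta(\cdot,\tilde\bz)$.

\ref{it:rate} We have $S_N\geq(N+1)\inf_k\tau_k$, and $(\bu^k)$ is bounded by Theorem~\ref{t:conv}. So~\eqref{eq:feas} gives the first rate. The second follows from it, since~\eqref{eq:lower} and~\ref{it:gap} with $(\tilde\bz,\tilde\bu)=(\bz^*,0)$ give
\[
-\|\bu^*\|\,\|K\widehat\bz^N\|\leq\Delta(\widehat\bz^N,\bz^*)\leq\frac{\cE_0(\bz^*,0)}{2S_N}.\qedhere
\]
\end{proof}

\section{The distributed algorithm for min-max problems}\label{s:dist}

It remains to recognise DPRGL as an instance of Algorithm~\ref{alg:pdfrl}, by the change of variables used in~\cite{ADTT}. Communication is encoded by matrices of the following kind.

\begin{definition}[Mixing matrix]
A mixing matrix of a connected undirected graph on $\{1,\ldots,n\}$ is a symmetric matrix $W\preceq I$ such that $\ker(I-W)$ is the line of constant vectors and $W_{ij}=0$ whenever $i\neq j$ are not adjacent.
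\end{definition}

Fix mixing matrices $W_1$ and $W_2$, possibly of different graphs, and take $K_1:=(I-W_1)^{1/2}$ and $K_2:=(I-W_2)^{1/2}$. These have the kernel required in Section~\ref{s:reform}, and the norm in~\eqref{eq:cap} is
\[
\|K\|=\sqrt{1-\min\{\lambda_{\min}(W_1),\lambda_{\min}(W_2)\}}.
\]
Algorithm~\ref{alg:dprgl} is~\cite[Algorithm~2]{ADTT}, with the two variables of each agent grouped as $z_i=(x_i,y_i)$. We write $h_i(z_i):=f_i(x_i)+g_i(y_i)$ and $B_i:=(\nabla_x\phi_i,-\nabla_y\phi_i)$. Every choice of parameters allowed in~\cite{ADTT} is allowed here.

\begin{algorithm}[ht]
\caption{DPRGL for Problem~\ref{p:minmax}}\label{alg:dprgl}
Fix $\alpha,\beta\in(0,1)$, $\underline\tau>0$, an admissible $\tau_{-1}\geq\underline\tau$, $\bz^{-1}=\bz^0\in Z$ and $\bv^0=0$\;
\For{$k=0,1,\ldots$}{
\textbf{Step 1.} Each agent $i$ computes
\[
d_i^k:=\Bigl(x_i^k-\sum_jW_{1,ij}x_j^k,\ y_i^k-\sum_jW_{2,ij}y_j^k\Bigr),\qquad v_i^{k+1}:=v_i^k+\tau_{k-1}d_i^k.
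\]

\textbf{Step 2.} Start from any admissible $\tau\geq\underline\tau$. Each agent $i$ computes
\[
z_i^+:=\prox_{\tau h_i}\bigl(z_i^k-\tau v_i^{k+1}-\tau_{k-1}^2d_i^k-\tau B_i(z_i^k)-\tau_{k-1}(B_i(z_i^k)-B_i(z_i^{k-1}))\bigr).
\]
Replace $\tau$ by $\alpha\tau$ and recompute these points for as long as
\[
\sum_{i=1}^n\Bigl(\tau^2\|B_i(z_i^+)-B_i(z_i^k)\|^2-\frac\beta4\|z_i^+-z_i^k\|^2\Bigr)>0.
\]
Then set $\tau_k:=\tau$ and $z_i^{k+1}:=z_i^+$.
}
\end{algorithm}

We can now prove the main result of~\cite{ADTT}.

\begin{theorem}[{\cite[Theorem~6.4]{ADTT}}]\label{t:main}
Assume that Problem~\ref{p:minmax} has a solution and that~\eqref{eq:sum} holds. Then every linesearch in Algorithm~\ref{alg:dprgl} terminates, and $(\bx^k,\by^k)$ converges to a point $(\bx^*,\by^*)$ whose rows all equal one solution $(x^*,y^*)$ of Problem~\ref{p:minmax}. The averages~\eqref{eq:avg} converge to the same point, and
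\[
\bigl|\Phi(\widehat\bx^N,\by^*)-\Phi(\bx^*,\widehat\by^N)\bigr|=\mathcal{O}(1/N).
\]
\end{theorem}

\begin{proof}
Put $\bu^0:=0$ and $\bu^{k+1}:=\bu^k+\tau_{k-1}K\bz^k$, which is Step~1 of Algorithm~\ref{alg:pdfrl} for the operators~\eqref{eq:ops}. Since $\bd^k=K^*K\bz^k$, we have
\[
K^*(\bu^{k+1}-\bu^k)=\tau_{k-1}\bd^k=\bv^{k+1}-\bv^k,
\]
and hence $\bv^k=K^*\bu^k$. The points $z_i^+$ are therefore the rows of the trial point $\bz^{k+1}(\tau)$, and the condition for accepting them is~\eqref{eq:test} squared. As $\bz^0\in Z\subseteq\cdom A$, Algorithm~\ref{alg:dprgl} is Algorithm~\ref{alg:pdfrl} with backtracking.

By Proposition~\ref{prop:reform}\ref{it:exist}, $T$ has a zero. By Lemma~\ref{l:search}, every linesearch terminates and $\inf_k\tau_k>0$. By Theorem~\ref{t:conv}, $(\bz^k,\bu^k)$ converges to a zero $(\bz^*,\bu^*)$ of $T$, and Proposition~\ref{prop:reform}\ref{it:saddle} shows that $\bz^*$ has the stated form. Since $\bz^k\to\bz^*$ and $S_N\to\infty$, the weighted averages $\widehat\bz^N$ also tend to $\bz^*$. The rate is Theorem~\ref{t:erg}\ref{it:rate}.
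\end{proof}

\section{Concluding remarks}\label{s:conclusion}

In staggered variables, the convergence theory of PDFRL and DPRGL rests on the single inequality~\eqref{eq:key}. We gave the two squares in $\cE_k$ equal weights because this suffices for the stepsizes of~\cite{ADTT}. Unequal weights allow larger ones, as the following remark shows. It is not needed for Theorem~\ref{t:main}.

\begin{remark}
Replace~\eqref{eq:cap} by $\tau\|K\|\leq b$, where $b\geq0$ and $\sqrt\beta+b^2<1$. Put $a:=\sqrt\beta/2$ and
\[
\cE_k'(w):=\|\xi^k-w\|^2+\tfrac{a}{1-a}\|e^k\|^2,\qquad D_k:=a\|z^{k+1}-z^k\|^2+\|u^{k+2}-u^{k+1}\|^2.
\]
The Cauchy--Schwarz inequality gives $\|e^{k+1}\|^2\leq(a+b^2)D_k$. The second component of $e^k$ vanishes, and minimising over the first gives $\frac{a}{1-a}\|e^k\|^2+\|w^{k+1}-w^k+e^k\|^2\geq D_k$. Identity~\eqref{eq:four} then yields
\[
2\langle\xi^k-\xi^{k+1},w^{k+1}-w\rangle+\frac{1-\sqrt\beta-b^2}{1-a}\,D_k\leq\cE_k'(w)-\cE_{k+1}'(w).
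\]
Since $\frac{a}{1-a}\cE_k\leq\cE_k'\leq\cE_k$ and $D_k\geq a\|w^{k+1}-w^k\|^2$, this can replace~\eqref{eq:key} in the later proofs, with only the constants changing. For an $L$-Lipschitz operator $B$, a constant stepsize $\tau$ and $\sqrt\beta=2\tau L$, the condition becomes $2\tau L+\tau^2\|K\|^2<1$. This is the condition of~\cite[Theorem~3.3]{MT23} for equal primal and dual stepsizes.
\end{remark}

\end{document}
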